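\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Exponential escape efficiency of SGD by two test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ibayashi and Imaizumi on the mean time that stochastic gradient descent (SGD) needs to leave a quadratic minimum.
Their argument combines a large deviation principle on path space, an embedded Markov chain, and a discretization theorem.
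We replace all three by Dynkin's formula, applied to one test function for each bound.
The key test function is an integral of Gaussian bumps placed along an escape trajectory.
The proof treats continuous and discrete SGD together, allows a state-dependent covariance, and establishes that the exponential rate exists.
It also exposes a mismatch of normalization in the original statement, which fails as printed when the Hessian is $\lambda I$ with $\lambda\neq1$.
We prove the printed statement in every other case.
Under the normalization that the original proof uses, we prove it without exception and with the best constant.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient descent $\cdot$ Sharp minima $\cdot$ Mean exit time

\section{Introduction}

A common explanation for the success of stochastic gradient descent (SGD) is that its noise drives it out of sharp minima of the loss.
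This explanation has been made quantitative through the shape of the noise covariance \citep{Zhu} and through Kramers' formula for the escape rate \citep{Xie}.

Ibayashi and Imaizumi \citep{II} studied the escape without assuming that SGD is stationary.
Let $\eta$ be the learning rate, $B$ the batch size, and $\Delta L$ the depth of a minimum.
Let $\lmin,\lmax$ be the extreme eigenvalues of the Hessian, and put $\kappa=\lmax/\lmin$.
Their main result \citep[Theorems 2 and 3]{II} states that the exit time $\zeta$ of either continuous or discrete SGD satisfies
\begin{equation}\label{eq:target}
\Big|\lim_{\eta\to0}\frac{\eta}{B}\ln\E[\zeta]-2\lmax^{-1/2}\Delta L\Big|
\le A\,\lmin^{1/2}\big(\kappa^{1/2}-1\big)
\end{equation}
for some constant $A$ that depends on the problem but not on $\eta$.

The difficult part is to show that the limit exists and equals a minimal quasi-potential $V_0$.
The classical route \citep{FW,DZ}, which \citep{II} follows, starts from large deviation estimates for whole trajectories and then cuts the process into excursions.
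The analytic route of Ishii and Souganidis \citep{IS} avoids these estimates, but it relies on viscosity solutions and treats only diffusions.

In this paper, we derive the limit from Dynkin's formula and calculus.
For the upper bound, we write down a function of size about $e^{BV_0/\eta}$ whose expected growth rate under SGD is at least $\eta/B$ until the exit.
For the lower bound, we use a test function adapted from \citep{IS}.
A completion of the square then gives
\[
\text{Theorem \ref{thm:main} (informal):}\qquad
\frac{2\Delta L}{M}\le\lim_{\eta\to0}\frac{\eta}{B}\ln\E[\zeta]\le\frac{2\Delta L}{m},
\]
where the eigenvalues of the noise covariance lie in $[m,M]$.
This yields \eqref{eq:target}, apart from one case in which it is false as printed (Remarks \ref{rem:norm} and \ref{rem:false}).

Section \ref{sec:form} sets up the problem, and Section \ref{sec:drift} introduces the tools.
Section \ref{sec:main} proves the main result.
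Sections \ref{sec:comp} and \ref{sec:rel} discuss earlier work.
The two test functions are given in Appendix \ref{app}.

\section{Problem Formulation}\label{sec:form}

\textbf{Notations}: $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semi-definite order.
We put $\eps=\eta/B$, and keep $B$ fixed as $\eta\to0$.

\subsection{Stochastic Gradient Descents}

Let $L$ be a loss on $\R^d$, and let $\Sigma(\theta)$ be the covariance of the noise.
We translate a local minimum $\theta^*$ to the origin, normalize $L(0)=0$, and start both processes at $\theta_0=0$.

\textbf{Discrete SGD}: With independent $\xi_k\sim N(0,I)$,
\begin{equation}\label{eq:disc}
\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+\sqrt{\eta\eps}\,\Sigma(\theta_k)^{1/2}\xi_k .
\end{equation}

\textbf{Continuous SGD}: With a Wiener process $w$, we take any weak solution of
\begin{equation}\label{eq:cont}
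d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{\eps}\,\Sigma(\theta_t)^{1/2}dw_t .
\end{equation}

\subsection{Mean Exit Time}

Let $D$ be a bounded open neighborhood of $0$ such that every point of $\partial D$ is a limit of points outside $\overline D$.
The argument of \citep{II} uses the same two properties: boundedness in its Appendix D, and the boundary property in its Lemma 6.
The depth of the minimum is $\Delta L=\min_{\partial D}L$.

\begin{definition}[Exit times]
For \eqref{eq:cont}, let $\tau=\inf\{t:\theta_t\notin D\}$.
For \eqref{eq:disc}, let $\nu=\inf\{k\eta:\theta_k\notin D\}$.
A statement about $\zeta$ applies to both $\zeta=\tau$ and $\zeta=\nu$.
\end{definition}

\subsection{Setting and Basic Assumptions}

The next two assumptions hold throughout.

\begin{assumption}[Quadratic loss]\label{as:quad}
$L(x)=\frac12x^\top Hx$ on $\overline D$, where $H$ is symmetric with extreme eigenvalues $0<\lmin\le\lmax$.
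\end{assumption}

\begin{assumption}[Nondegenerate noise]\label{as:noise}
$\Sigma$ is continuous on $\overline D$, and $mI\preceq\Sigma(x)\preceq MI$ there for some $0<m\le M$.
\end{assumption}

Exit times do not depend on the coefficients outside $\overline D$.
We therefore use the formula for $L$ on all of $\R^d$.
We also extend $\Sigma$ continuously to $\R^d$ and clip its eigenvalues to $[m,M]$.

In \citep{II}, the gradient covariance $C$ is assumed to be approximately $H$.
The proof there uses this assumption through
\begin{equation}\label{eq:spec}
\lmin I\preceq C(x)\preceq\lmax I\qquad(x\in\overline D),
\end{equation}
which includes the case $C\equiv H$.
We will say explicitly when \eqref{eq:spec} is needed.
We use neither the velocity bound nor the invariance of $D$ in \citep[Assumptions 3 and 5]{II}.

\begin{remark}[Two normalizations]\label{rem:norm}
The dynamics printed in \citep{II} are \eqref{eq:disc} and \eqref{eq:cont} with $\Sigma=C$.
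The steepness in \citep[Definition 4]{II}, from which \eqref{eq:target} is computed, has the weight $C^{-1/2}$.
The weight that governs the exit time is $\Sigma^{-1}$, so that computation describes $\Sigma=C^{1/2}$.
We keep $\Sigma$ general in order to cover both.
\end{remark}

\section{Drift Analysis for SGD}\label{sec:drift}

Define
\[
\ell(x,v)=\tfrac12(v+Hx)^\top\Sigma(x)^{-1}(v+Hx),\qquad
h(x,p)=-p^\top Hx+\tfrac12p^\top\Sigma(x)p .
\]
Completing the square gives
\begin{equation}\label{eq:young}
p^\top v\le\ell(x,v)+h(x,p),\qquad\text{with equality for }v=\Sigma(x)p-Hx .
\end{equation}

\begin{definition}[Steepness and quasi-potential]
A Lipschitz trajectory $\varphi:[0,T]\to\R^d$ has steepness $S_T(\varphi)=\int_0^T\ell(\varphi_t,\dot\varphi_t)\,dt$.
The quasi-potential $V(x)$ is the infimum of $S_T(\varphi)$ over all $T>0$ and all such $\varphi$ from $0$ to $x$.
We put $V_0=\inf_{\partial D}V$.
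\end{definition}

We have $V(0)=0$.
Also $V\ge V_0$ outside $D$, because a trajectory that leaves $D$ meets $\partial D$.
Appending a straight segment to a trajectory shows that
\begin{equation}\label{eq:segment}
V(x+sv)\le V(x)+\int_0^s\ell(x+uv,v)\,du\qquad(s>0).
\end{equation}
Taking $\|v\|=1$, we see that $V$ is finite and locally Lipschitz.

The \emph{drift} of a function $f$ under continuous and discrete SGD is, respectively,
\[
\G f(x)=-(Hx)^\top\nabla f(x)+\frac{\eps}{2}\operatorname{Tr}\big(\Sigma(x)\nabla^2f(x)\big),
\qquad
\G f(x)=\frac{\E[f(x+\eps Z)]-f(x)}{\eta}.
\]
Here $Z\sim N(-BHx,B\Sigma(x))$, so $\eps Z$ is one step of \eqref{eq:disc} from $x$.
All the probability that we need is contained in the next two lemmas.

\begin{lemma}[Drift bounds the exit time]\label{lem:dynkin}
Let $f\in C^2(\R^d)$ have $\G f$ bounded on $D$, and let $a>0$.
\begin{enumerate}
\item[(a)] If $f$ is bounded above and $\G f\ge a$ on $D$, then $a\,\E[\zeta]\le\sup f-f(0)$.
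\item[(b)] If $f\ge0$ and $\G f\le a$ on $D$, then $a\,\E[\zeta]\ge\inf_{\R^d\setminus D}f-f(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_t=\theta_t$ for \eqref{eq:cont}, and $X_t=\theta_{\lfloor t/\eta\rfloor}$ for \eqref{eq:disc}.
It\^o's formula, or a telescoping sum, gives Dynkin's formula
\[
\E[f(X_{t\wedge\zeta})]-f(0)=\E\int_0^{t\wedge\zeta}\G f(X_s)\,ds\qquad(t\in\eta\mathbb N).
\]
Letting $t\to\infty$ proves (a).
For (b), we may assume $\E[\zeta]<\infty$. Then $X_\zeta\notin D$, and Fatou's lemma applies.
\end{proof}

\begin{lemma}[Drift of an exponential]\label{lem:exp}
Let $U\in C^2(\R^d)$ satisfy $\|\nabla U\|\le\beta$ on $D$ and $\|\nabla^2U\|\le\beta$ on $\R^d$.
As $\eps\to0$,
\[
\G e^{U/\eps}(x)=\eps^{-1}e^{U(x)/\eps}\Big[g\big(h(x,\nabla U(x))\big)+\mathcal O(\eps)\Big],
\]
uniformly in $x\in D$ and in $U$ for fixed $\beta$.
Here $g(s)=s$ for continuous SGD, and $g(s)=(e^{Bs}-1)/B$ for discrete SGD.
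In both cases $g$ is strictly increasing, $g(0)=0$, and $g(s)\ge s$.
\end{lemma}

\begin{proof}
In the continuous case, differentiation gives the formula with error $\frac\eps2\operatorname{Tr}(\Sigma\nabla^2U)$.
In the discrete case, put $p=\nabla U(x)$.
Then $(U(x+\eps Z)-U(x))/\eps=p^\top Z+R$ with $|R|\le\beta\eps\|Z\|^2$.
We have $\E[e^{p^\top Z}]=e^{Bh(x,p)}$ and
\[
\E\big|e^{p^\top Z+R}-e^{p^\top Z}\big|\le\beta\eps\,\E\big[\|Z\|^2e^{\beta\|Z\|+\beta\eps\|Z\|^2}\big]=\mathcal O(\eps),
\]
since $Z$ is Gaussian with bounded mean and covariance.
Subtract $1$ from $\E[e^{p^\top Z+R}]$ and divide by $\eta=B\eps$.
\end{proof}

These two lemmas determine the exponential rate.

\begin{theorem}[Rate of the Mean Exit Time]\label{thm:rate}
For both continuous and discrete SGD, $\lim_{\eta\to0}\frac{\eta}{B}\ln\E[\zeta]=V_0$.
\end{theorem}

For diffusions this is the law of Freidlin and Wentzell \citep{FW}.
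Appendix \ref{app} proves it in full, using each part of Lemma \ref{lem:dynkin} once.

\section{Mean Exit Time Analysis}\label{sec:main}

We first bound $V_0$ by comparison with a constant covariance, and then deduce the main theorem.

\subsection{Computation of Quasi-potential}

\begin{lemma}\label{lem:compare}
Let $G$ be a positive definite matrix that commutes with $H$, and put $Q(x)=x^\top G^{-1}Hx$.
If $\Sigma\preceq G$ on $\overline D$, then $V_0\ge\min_{\partial D}Q$.
If $\Sigma\succeq G$ on $\overline D$, then $V_0\le\min_{\partial D}Q$.
In particular, $0<2\Delta L/M\le V_0\le2\Delta L/m$.
\end{lemma}

\begin{proof}
In computing $V_0$ we may stop each trajectory when it first meets $\partial D$.
Hence $V_0$ depends only on $\Sigma$ on $\overline D$, and it does not increase when $\Sigma$ increases.
It therefore suffices to show that $V_0=\min_{\partial D}Q$ when $\Sigma\equiv G$.
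In that case, a trajectory from $0$ to $z$ has
\[
S_T(\varphi)=Q(z)+\frac12\int_0^T(\dot\varphi_t-H\varphi_t)^\top G^{-1}(\dot\varphi_t-H\varphi_t)\,dt\ \ge\ Q(z).
\]
Go from $0$ to $e^{-sH}z$ along a segment at unit speed, and then follow $\dot\varphi=H\varphi$ to $z$.
The integral tends to $0$ as $s\to\infty$, so $V=Q$.
For the last claim, take $G=MI$ and $G=mI$.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Mean Exit Time of Continuous and Discrete SGD]\label{thm:main}
Under Assumptions \ref{as:quad} and \ref{as:noise}, the following limit exists, is the same for $\zeta=\tau$ and $\zeta=\nu$, and satisfies
\begin{equation}\label{eq:main}
\frac{2\Delta L}{M}\le\lim_{\eta\to0}\frac{\eta}{B}\ln\E[\zeta]\le\frac{2\Delta L}{m}.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If $\Sigma=C^{1/2}$ and \eqref{eq:spec} holds, then \eqref{eq:target} holds for every $\kappa\ge1$, with $A=2\Delta L/\sqrt{\lmin\lmax}$.
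\item[(ii)] If $\kappa>1$, then \eqref{eq:target} holds for every $\Sigma$, and in particular for $\Sigma=C$, with
\[
A=\frac{2\Delta L}{\lmax^{1/2}-\lmin^{1/2}}\ \max_{s\in\{m,M\}}\big|s^{-1}-\lmax^{-1/2}\big| .
\]
\item[(iii)] If $\kappa=1$, $\Sigma=C$, and \eqref{eq:spec} holds, then the limit is $2\Delta L/\lmax$. Thus \eqref{eq:target} holds if and only if $\lmax=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:rate} and Lemma \ref{lem:compare} give \eqref{eq:main}.
The right side of \eqref{eq:target} equals $A(\lmax^{1/2}-\lmin^{1/2})$, so (ii) follows.
For (i), take $m=\lmin^{1/2}$ and $M=\lmax^{1/2}$. Then
\[
0\le\lim_{\eta\to0}\frac{\eta}{B}\ln\E[\zeta]-2\lmax^{-1/2}\Delta L
\le2\Delta L\big(\lmin^{-1/2}-\lmax^{-1/2}\big)=A\big(\lmax^{1/2}-\lmin^{1/2}\big).
\]
For (iii), take $m=M=\lmax$, and note that the right side of \eqref{eq:target} vanishes.
\end{proof}

\begin{remark}[The exceptional case]\label{rem:false}
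Parts (ii) and (iii) decide every case of the printed statement.
For a concrete counterexample, take $d=1$, $H=C=4$, and $D=(-1,1)$.
The limit is $1$, whereas \eqref{eq:target} asserts that it is $2$.
More generally, if $\Sigma=C\equiv H$, then Lemma \ref{lem:compare} with $G=H$ shows that the limit is exactly $\operatorname{dist}(\theta^*,\partial D)^2$.
On the basin $D=\{L<\Delta L\}$ this equals $2\Delta L/\lmax$.
At fixed depth, sharpness therefore still speeds up the escape exponentially, but through $\lmax^{-1}$.
\end{remark}

\begin{remark}[The constant in (i) is optimal]
If $\Sigma\equiv H^{1/2}$, the limit is $\min_{x\in\partial D}x^\top H^{1/2}x$.
This equals $2\lmax^{-1/2}\Delta L$ when $D=\{L<\Delta L\}$, and $2\lmin^{-1/2}\Delta L$ when $D$ is a ball centered at $0$.
\end{remark}

\section{Comparison with Existing Escape Analyses}\label{sec:comp}

Table \ref{tab} lists the tools used by the closest proofs.

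\paragraph{Upper bound}
The classical proof bounds from below the probability of following a trajectory, which is one half of a large deviation principle.
It makes this bound uniform in the starting point, and then restarts the process repeatedly.
Ishii and Souganidis \citep[Section 4]{IS} construct a semiconcave barrier instead, using Perron's method and the comparison and stability theorems for viscosity solutions.
Our main simplification is here: the test function in Lemma \ref{lem:upper} is an explicit formula in one trajectory, and it is checked by differentiation.
We have not found this function in earlier work.

\paragraph{Lower bound}
The idea of Lemma \ref{lem:lower} is that of \citep[Sections 2 and 3]{IS}: smooth the quasi-potential, mix it with a strict subsolution, and exponentiate.
In our setting the loss itself is the strict subsolution.
Truncating $V$ at $V_0$ takes care of the boundary and of the overshoot of discrete SGD.

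\paragraph{Discreteness}
The passage to discrete SGD in \citep{II} invokes an error expansion of Gobet and Menozzi \citep{GM}.
That expansion concerns a fixed diffusion.
Here the noise vanishes together with the step size, so a uniform version would be needed.
We never compare the two processes, because the same test functions work for both.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcl}
\toprule
Proof & Upper bound & Lower bound & Varying $\Sigma$ & Discrete time\\
\midrule
\citep{II}, after \citep{FW} & large deviations, restarts & large deviations, excursions & yes & through \citep{GM}\\
\citep{IS} & viscosity solutions & one barrier & yes & no\\
\citep{Jung} & large deviations, restarts & Gaussian marginals & no & fixed recursion\\
Ours & one test function & one test function & yes & same proof\\
\bottomrule
\end{tabular}
\caption{Tools used to obtain the exponential rate of the exit time.}\label{tab}
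\end{table}

\section{Related Work}\label{sec:rel}

\paragraph{Escape of SGD}
Hu et al.\ \citep{Hu} studied SGD through its quasi-potential.
Azizian et al.\ \citep{Az} used large deviations to estimate hitting times of discrete SGD on non-convex landscapes, a much broader setting than ours.
An inverse first power of a Hessian eigenvalue, as in Remark \ref{rem:false}, already appears in \citep{Xie}.
The identity in the proof of Lemma \ref{lem:compare} is the classical one for gradient systems \citep[Chapter 4]{FW}; its case $G=I$ is \citep[Lemma 3]{II}.

\paragraph{Exponential test functions}
The logarithmic transformation in exit problems goes back to Fleming \citep{Fl} and to Evans and Ishii \citep{EI}.
Quadratic penalties are a standard device in the theory of viscosity solutions.
Lemma \ref{lem:exp} is an elementary instance of the generator convergence used by Feng and Kurtz \citep{FK}.
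Sums of exponentials are used to combine subsolutions in importance sampling \citep{DW}.
Drift criteria such as Lemma \ref{lem:dynkin} are standard; see Hajek \citep{Ha}, and see \citep[Appendix D]{Oz} for a recent lower bound on the exit time of SGD.

\paragraph{Linear systems}
When the covariance is constant, the process is Gaussian and tail estimates are available.
Jung \citep{Jung} uses them for the exit of an autoregressive process from a slab.
Brze\'zniak, Gu, and Li \citep[Theorem A.2]{BGL} use them for the exit of a linear equation from an energy sublevel set.
These arguments depend on Gaussian marginals, which are lost when $\Sigma$ varies with the state.

\section{Conclusion}

We obtained the exponential rate of the mean exit time, for continuous and discrete SGD, from two applications of Dynkin's formula.
The rate lies between $2\Delta L/M$ and $2\Delta L/m$.
This proves the estimate of Ibayashi and Imaizumi with explicit constants, and identifies the one case in which its normalization must be corrected.

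\appendix
\section{Proof of Theorem \ref{thm:rate}}\label{app}

The theorem is the conjunction of Lemmas \ref{lem:upper} and \ref{lem:lower}.
In each proof, all auxiliary parameters are fixed before $\eps$ tends to $0$.

\begin{lemma}[Upper bound]\label{lem:upper}
$\limsup_{\eps\to0}\eps\ln\E[\zeta]\le V_0$.
\end{lemma}

The idea is to slide a Gaussian bump from the minimum to a point outside $\overline D$, raising its height according to the steepness.
The lower bounds on the drifts of the bumps telescope, and only the first bump matters in $D$.

\begin{proof}
Fix $\gamma>0$.
By the continuity of $V$ and the boundary property of $D$, there is a Lipschitz trajectory with $\varphi_0=0$, $\varphi_T\notin\overline D$, and $S_T(\varphi)\le V_0+\gamma$.
For $0\le t\le T$, put
\[
U_t(x)=S_t(\varphi)+\frac{2\gamma t}{T}-K(2T-t)\|x-\varphi_t\|^2,
\qquad F(x)=\int_0^Te^{U_t(x)/\eps}\,dt .
\]
Choose $K$ so large that, for all $x\in D$ and almost all $t$,
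\[
U_T(x)\le-1\qquad\text{and}\qquad
\ell(x,\dot\varphi_t)\le\ell(\varphi_t,\dot\varphi_t)+\frac\gamma T+K\|x-\varphi_t\|^2 .
\]
The first is possible because $\varphi_T\notin\overline D$.
The second is possible because $\ell$ is bounded and uniformly continuous on bounded sets.
With $p=\nabla U_t(x)$, the second inequality and \eqref{eq:young} give
\[
\partial_tU_t(x)=\ell(\varphi_t,\dot\varphi_t)+\frac{2\gamma}T+K\|x-\varphi_t\|^2-p^\top\dot\varphi_t
\ \ge\ \frac\gamma T-h(x,p).
\]
Lemma \ref{lem:exp} applies to $U_t$ uniformly in $t$, and $g(s)\ge s$.
So for small $\eps$ we have $\G e^{U_t/\eps}\ge-\partial_te^{U_t/\eps}$ on $D$ for almost all $t$.
Integrating in $t$ and using $e^{-1/\eps}\le\eps$, we obtain
\[
\G F(x)\ge e^{U_0(x)/\eps}-e^{U_T(x)/\eps}\ge e^{-2KT\|x\|^2/\eps}-\eps\qquad(x\in D).
\]
The drift of $\|x\|^2$ is $-2x^\top Hx+\eps\operatorname{Tr}\Sigma(x)$, plus $\eta\|Hx\|^2$ in the discrete case.
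On $D$ it is at most $-2\lmin\|x\|^2+c\eps$ for a constant $c$.
Hence, for small $\eps$, the function $f(x)=F(x)-\|x\|^2$ satisfies
\[
\G f(x)\ge e^{-2KT\|x\|^2/\eps}+2\lmin\|x\|^2-(c+1)\eps\ \ge\ \eps\qquad(x\in D).
\]
Indeed, either $2\lmin\|x\|^2\ge(c+2)\eps$, or the exponential exceeds the positive constant $e^{-KT(c+2)/\lmin}$.
Since $f(0)\ge0$ and $U_t\le V_0+3\gamma$, Lemma \ref{lem:dynkin}(a) gives
\[
\eps\,\E[\zeta]\le Te^{(V_0+3\gamma)/\eps}.
\]
Let $\eps\to0$, and then $\gamma\to0$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
$\liminf_{\eps\to0}\eps\ln\E[\zeta]\ge V_0$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$.

\textbf{Step 1: smoothing.}
We find a smooth $W$ with bounded Hessian such that
\begin{equation}\label{eq:W}
h(x,\nabla W(x))\le\gamma^3\ \text{ and }\ W(x)\le\Lambda\|x\|+\gamma\ \text{ on }D,
\qquad W\ge V_0-\gamma\ \text{ outside }D,
\end{equation}
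where $\Lambda$ does not depend on $\gamma$.
(If $\Sigma\equiv H$ or $\Sigma\equiv H^{1/2}$, the quadratic $Q$ of Lemma \ref{lem:compare} with $G=\Sigma$ already does this.)

The function $\overline V=\min(V,V_0)$ equals $V_0$ outside $D$, so it has a global Lipschitz constant $\Lambda$.
It also satisfies \eqref{eq:segment}, because $\ell\ge0$.
Let $W$ be its convolution with a smooth probability density supported in the ball of radius $r$ about $0$.
Then $\|\nabla W\|\le\Lambda$, $|W-\overline V|\le\Lambda r$, and $\nabla^2W$ is bounded.
Convolve \eqref{eq:segment} for $\overline V$ with the same density, divide by $s$, and let $s\to0$. This gives
\[
\nabla W(x)^\top v\le\max_{\|y-x\|\le r}\ell(y,v)\qquad\text{for all }x,v .
\]
For $x\in D$, take $v=\Sigma(x)\nabla W(x)-Hx$, which is bounded independently of $x$ and $r$.
The equality case of \eqref{eq:young} yields
\[
h(x,\nabla W(x))\le\max_{\|y-x\|\le r}\ell(y,v)-\ell(x,v).
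\]
The right side tends to $0$ uniformly as $r\to0$, so \eqref{eq:W} holds for small $r$.

\textbf{Step 2: the test function.}
Put $U=(1-\gamma)W+\gamma L/M$ and $f=e^{U/\eps}$.
Since $h$ is convex in $p$ and $h(x,Hx/M)\le-\|Hx\|^2/(2M)$,
\[
h(x,\nabla U(x))\le\gamma^3-\frac{\gamma\|Hx\|^2}{2M}\qquad(x\in D).
\]
Where $\|Hx\|\ge2\sqrt M\gamma$, this is at most $-\gamma^3$, and Lemma \ref{lem:exp} gives $\G f\le0$ for small $\eps$.
At the other points of $D$, which include $0$, it is at most $1$.
At those points \eqref{eq:W} also gives $U\le c\gamma$, with $c$ independent of $\gamma$ and $\eps$.
Thus, for small $\eps$, we have $\G f\le(g(1)+1)\,\eps^{-1}e^{c\gamma/\eps}$ throughout $D$.
Outside $D$ we have $U\ge(1-\gamma)(V_0-\gamma)$, so Lemma \ref{lem:dynkin}(b) gives
\[
(g(1)+1)\,\eps^{-1}e^{c\gamma/\eps}\,\E[\zeta]\ge e^{(1-\gamma)(V_0-\gamma)/\eps}-e^{c\gamma/\eps}.
\]
Since $V_0>0$ by Lemma \ref{lem:compare}, the first term on the right dominates when $\gamma$ is small.
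Therefore $\liminf_{\eps\to0}\eps\ln\E[\zeta]\ge(1-\gamma)(V_0-\gamma)-c\gamma$.
Let $\gamma\to0$.
\end{proof}

\end{document}
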